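# THE NUMBER OF GREEDY FUNCTIONS OF AN INTEGER SUBMODULAR FUNCTION WITH BOUNDED INCREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $V(n,k)$ be the largest number of distinct greedy functions (linear pieces of the Lovász extension) of a submodular function on $\{0,1\}^n$ whose increments lie in $\{0,\dots,k\}$. Let $M(n,k)$ be the largest multinomial coefficient of $n$ with $k+1$ parts. In §2 we introduce a way of exploring a greedy vector one coordinate at a time. For fixed $k$, we use it in §3 to determine $V(n,k)$ up to a power of $\ln n$, and in §4 we study its stability. In §5 we prove that $V(n,k)/M(n,k)\to1$ for each fixed $k$. In §6 we show that, for each $k\ge2$, $V(n,k)>M(n,k)$ for infinitely many $n$, and that for $k=n/2$ the ratio grows exponentially.

## 1. INTRODUCTION

Let $N$ be a set of $n$ elements and let $f:2^N\to\mathbb R$ be submodular, with $f(\emptyset)=0$. Each ordering $\sigma$ of $N$ determines a *greedy vector* $x$, given by
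$$x_{\sigma(j)}=f(\{\sigma(1),\dots,\sigma(j)\})-f(\{\sigma(1),\dots,\sigma(j-1)\})\qquad(j=1,\dots,n),\tag{1.1}$$
and a linear *greedy function* $\langle x,\cdot\rangle$. By a theorem of Edmonds [2], the set $V(f)$ of greedy vectors is the vertex set of the base polytope
$$B(f)=\{x\in\mathbb R^N\mid x(S)\le f(S)\ (S\subseteq N),\ x(N)=f(N)\},\tag{1.2}$$
where $x(S)=\sum_{i\in S}x_i$.

The Lovász extension $\hat f$ [7] is the maximum of the greedy functions. Singer ([11], theorem 3.4) showed that $\binom n{\lfloor n/2\rfloor}$ of them suffice to represent $f$ on $\{0,1\}^n$. To represent $\hat f$ on the whole cube as a maximum of affine functions, one needs all $|V(f)|$ of them (see [11], remark 3.1). Singer also observed, using the rank function of a matroid, that many of the $n!$ orderings may give the same greedy function ([11], remark 6.1).

We determine how large $|V(f)|$ can be when $f$ is a *$k$-polymatroid*, that is, when in addition
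$$f(S\cup\{i\})-f(S)\in\{0,1,\dots,k\}\qquad(S\subseteq N,\ i\in N\setminus S).\tag{1.3}$$
Denote this maximum by $V(n,k)$. Equivalently, $V(n,k)$ is the largest number of vertices of an integral generalized permutohedron in $[0,k]^n$.

The greedy vectors of $f(S)=\sum_{a=1}^k\min(|S|,r_a)$ are the rearrangements of a single vector. Choosing the integers $r_a$ suitably, we get
$$V(n,k)\ge M(n,k):=\max_{n_0+\dots+n_k=n}\frac{n!}{n_0!\cdots n_k!}.\tag{1.4}$$
For fixed $k$, Stirling's formula gives
$$M(n,k)=(1+O(1/n))\,(k+1)^{n+(k+1)/2}(2\pi n)^{-k/2}.\tag{1.5}$$
For $k=1$ the greedy vectors are the bases of a matroid, and (1.4) is an equality.

For $k\ge2$, the general upper bounds known to us come from counting lattice points (see e.g. [5], lemma 35, for bounded rank). Counting the points of $\{0,\dots,k\}^n$ with a given sum yields $O((k+1)^nn^{-1/2})$, which exceeds (1.5) by a factor of order $n^{(k-1)/2}$. The number $M(n,k)$ occurs also in Meshalkin's extension [9] of Sperner's theorem, and in the chain covering problem of Nagy and Patkós [10]. However, greedy vectors need not satisfy Meshalkin's antichain hypothesis, and the inequality $V(n,k)\le M(n,k)$ is false.

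Our main result is that this inequality is asymptotically true: **for every fixed $k\ge1$, as $n\to\infty$,**
$$V(n,k)=\bigl(1+O(n^{-1/(80k^2)})\bigr)M(n,k).\tag{1.6}$$

In §2 we define an exploration of a vector, similar in spirit to Dhar's burning test [1]. It chooses each coordinate before looking at its value.

In §3 we raise the coordinates of a vector in random order, in the manner of Lubell's proof [8] of Sperner's theorem. We show that reading few coordinates locates a short interval of times outside which, with high probability, no greedy vector occurs. Repeating this for each of the $k$ positive values gives the exponent $k/2$ of (1.5).

In §4 we show that few greedy vectors have an exploration which is sensitive to a small random perturbation. In §5 we deduce that the $k$ intervals together usually contain at most one greedy vector, which proves (1.6).

Finally, in §6 we show by examples that the error term in (1.6) cannot be omitted when $k\ge2$, and that some restriction on $k$ is necessary.

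We shall use the following notation and conventions. Vectors are compared coordinatewise. For $K\subseteq N$, the vector $z_K$ equals $z$ on $K$ and $0$ elsewhere, and $z^{i\leftarrow a}$ is $z$ with its $i$-th coordinate replaced by $a$. We put $p(n,k)=V(n,k)/(k+1)^n$, so that $p(n,0)=1$.

In §§3–5, $k$ is fixed and $n$ is large. Implied constants do not depend on $f$, and $\tilde O$ also hides a fixed power of $\ln n$. A probability is *negligible* if it is $O(n^{-c})$ for every $c$. We use Chernoff's bounds, in particular $P(X\le EX/2)\le e^{-EX/8}$ for binomial or hypergeometric $X$ ([6], theorems 2.1 and 2.10).

We also use repeatedly the principle of deferred decisions. If an algorithm reads coordinates of a uniformly random vector one at a time, possibly using independent random data, then, conditionally on everything it has seen, the unread coordinates remain independent and uniform.

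## 2. BLOCKED ELEMENTS AND EXPLORATIONS

Let $f$ be a $k$-polymatroid on $N$. We first record what happens when some coordinates are fixed.

**Lemma 2.1.** *Let $R\subseteq N$, $c\in\mathbb Z^{N\setminus R}$ and $a\in\{0,\dots,k\}$. There is an $a$-polymatroid $g$ on $R$ such that $x|_R\in V(g)$ whenever $x\in V(f)$ equals $c$ outside $R$ and is at most $a$ on $R$.*

**Proof.** We may assume that such an $x$ exists. A nonempty intersection of an integral base polytope with an integral box is again an integral base polytope ([4], §3.1). Hence
$$B(f)\cap([0,a]^R\times\{c\})=B(g)\times\{c\}$$
for an integer-valued submodular function $g$ on $2^R$. Its greedy vectors lie in $[0,a]^R$, so $g$ is an $a$-polymatroid. A vertex of $B(f)$ lying in this intersection is a vertex of the intersection. ∎

For $z\in\mathbb Z_+^N$ put
$$D(z)=\max_{S\subseteq N}\,\bigl(z(S)-f(S)\bigr).\tag{2.1}$$
The function $D$ is nonnegative, integer-valued, nondecreasing, convex in each coordinate, and 1-Lipschitz in the $\ell_1$-norm. It vanishes on $V(f)$. Moreover,
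$$D(z)+D(z')\le D(z\vee z')+D(z\wedge z').\tag{2.2}$$
This follows from the submodularity of $f$ and the inequality
$$z(S)+z'(S')\le(z\vee z')(S\cup S')+(z\wedge z')(S\cap S').$$

**Definition 2.1.** Let $a\ge1$. An element $i$ is *$a$-blocked at $z$* if $D(z^{i\leftarrow a})>D(z^{i\leftarrow a-1})$. This condition does not involve $z_i$.

**Lemma 2.2.** a) *If $i$ is $a$-blocked at $z$ and $z'\ge z$, then $i$ is $a$-blocked at $z'$.*

b) *Let $z'\ge z$. If every $i\in U$ is $a$-blocked at $z$ and satisfies $z_i<a\le z_i'$, then $D(z')\ge|U|$.*

c) *Let $x\in V(f)$, $z\ge x$ and $K\subsetneq N$, and suppose that $x_i<a$ for all $i\notin K$. Then some $i\notin K$ is $a$-blocked at $z_K$.*

**Proof.** a) Apply (2.2) to $z^{i\leftarrow a}$ and $(z')^{i\leftarrow a-1}$.

b) Raise the coordinates in $U$ to $a$, one at a time. By a), each step increases $D$ by at least 1.

c) In an ordering which produces $x$, let $i$ be the first element outside $K$, and let $S\subseteq K$ be the set of its predecessors. We have $D((x_S)^{i\leftarrow x_i})\le D(x)=0$. Since $x(S\cup\{i\})=f(S\cup\{i\})$, we also have $D((x_S)^{i\leftarrow x_i+1})\ge1$. By convexity and $x_i\le a-1$, the element $i$ is $a$-blocked at $x_S$. Now apply a), using $x_S\le z_K$. ∎

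**Definition 2.2.** The *$a$-exploration of $z$ from $K$* repeats the following step as long as possible: choose the first element $i\notin K$ (in a fixed order of $N$) which is $a$-blocked at $z_K$, adjoin it to $K$, and read $z_i$. We denote the terminal set by $\Gamma_a(K,z)$.

**Remark 2.1.** By lemma 2.2 a), $\Gamma_a(K,z)$ is the smallest set $C\supseteq K$ such that no element outside $C$ is $a$-blocked at $z_C$. Hence it is nondecreasing in $z$, and it does not change if $K$ is enlarged within it. Every element of $\Gamma_a(K,z)\setminus K$ is $a$-blocked at $z$. Under the assumptions of lemma 2.2 c), we have $\Gamma_a(K,z)=N$.

## 3. LOCATING GREEDY VECTORS ON A RANDOM CHAIN

Fix $G\subseteq N$, $a\in\{1,\dots,k\}$, $b\in\mathbb Z_+^{N\setminus G}$ and $\lambda\ge0$. Given an ordering $\sigma$ of $G$ and a vector $y\in\{0,\dots,a-1\}^G$, define a chain of vectors $z(0)\le\dots\le z(|G|)$ by
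$$z(t)_i=\begin{cases}b_i&\text{if } i\notin G,\\ a&\text{if } i\in\{\sigma(1),\dots,\sigma(t)\},\\ y_i&\text{otherwise.}\end{cases}\tag{3.1}$$
Call $t$ *admissible* if some $x\in V(f)$ satisfies $x\le z(t)$ and $\|z(t)-x\|_1\le\lambda$.

**Lemma 3.1.** *Let $m\in\{1,\dots,n\}$ and $w=\lceil(2\lambda+\ln^2n)\,n/m\rceil$. There is a deterministic algorithm which, given $\sigma$, reads $O(m\ln n)$ coordinates of $y$ and returns an integer $\tau$ with the following property. For every $y$, if $\sigma$ is uniformly random, then, except with negligible probability, all admissible $t$ satisfy*
$$\tau\le t<\tau+w.\tag{3.2}$$

**Proof.** For $0\le s\le|G|$, run at most $m$ steps of the $a$-exploration of $z(s)$ from
$$K_s=(N\setminus G)\cup\{\sigma(1),\dots,\sigma(s)\}.$$
Say that $s$ *stalls* if the exploration terminates, in fewer than $m$ steps, at a set other than $N$. This test reads at most $m$ coordinates of $y$.

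The value $|G|$ does not stall, and we agree that $-1$ stalls. Using $O(\ln n)$ tests, bisection finds a $\tau$ such that $\tau-1$ stalls and $\tau$ does not. No monotonicity of stalling is needed for this.

Suppose that $t\le s$ is admissible, with corresponding vector $x$. Then $x\le z(s)$ and $x_i<a$ outside $K_s$, so $s$ does not stall, by remark 2.1. Hence all admissible $t$ are at least $\tau$.

Now suppose that $s$ does not stall and that $s+w\le|G|$. The set $U$ of elements adjoined during the test has size $\min(m,|G|-s)$, and it is determined by $y$ and $K_s$. Given $K_s$, the number
$$X_s=|U\cap\{\sigma(s+1),\dots,\sigma(s+w)\}|$$
is therefore hypergeometric, with mean at least $wm/n\ge2\lambda+\ln^2n$. Thus, except with probability at most $(n+1)e^{-(\ln n)^2/8}$, we have $X_s>\lambda$ for all such $s$.

In that case lemma 2.2 b), applied with $s=\tau$, gives $D(z(t))>\lambda$ whenever $\tau+w\le t\le|G|$. An admissible $t$ satisfies $D(z(t))\le D(x)+\lambda=\lambda$, and (3.2) follows. ∎

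**Theorem 3.1.** *For each fixed $k\ge0$ we have $p(n,k)=\tilde O(n^{-k/2})$.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Take $G=N$, $a=k$ and $\lambda=0$. Choose $\sigma$ and $y$ uniformly and $t\sim\mathrm{Bin}(n,1/(k+1))$, all independently. Then $x=z(t)$ is uniform on $\{0,\dots,k\}^N$, and $x\in V(f)$ means that $t$ is admissible.

Apply lemma 3.1 with $m=\lceil n/\ln^2n\rceil$. Then $w=O(\ln^4n)$, and $o(n)$ coordinates are read. Since $t$ is independent of $\tau$, the event (3.2) has probability $O(w/\sqrt n)$. The event $t>2n/3$ has negligible probability.

Condition on $\sigma$, on $t\le2n/3$ and on the coordinates read. At least $n/4$ coordinates of $x$ remain independent and uniform on $\{0,\dots,k-1\}$, and the others are known. By lemma 2.1 and the induction hypothesis, the conditional probability of $x\in V(f)$ is $\tilde O(n^{-(k-1)/2})$. Multiplying the two estimates completes the proof. ∎

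## 4. STABILITY OF THE EXPLORATION

Let $x\in V(f)$ and $T=\{i\mid x_i=k\}$. By remark 2.1, $\Gamma_k(T,x)=N$. For $L\subseteq N$, let $x^L$ be obtained from $x$ by replacing the coordinates in $L\setminus T$ by $0$. We show that, for a small random $L$, the exploration of $x^L$ rarely misses many elements.

**Theorem 4.1.** *Fix $k\ge1$ and $0<\delta\le1/(25k)$, and let $f$ be a $k$-polymatroid on $N$. Let $x$ be uniform on $\{0,\dots,k\}^N$ and put $T=\{i\mid x_i=k\}$. Independently of $x$, let $L$ contain each element independently with probability $\rho\le n^{\delta-1}$. Then*
$$P\bigl(x\in V(f),\ |N\setminus\Gamma_k(T,x^L)|>n^{1-\delta}\bigr)=O(n^{-k/2-1/5}).\tag{4.1}$$

**Proof.** Generate $x=z(t)$ as in the proof of theorem 3.1, but apply lemma 3.1 with $m=\lceil n^{3/4}\rceil$. The set $Q$ of coordinates read has size $\tilde O(n^{3/4})$, and
$$P(\tau\le t<\tau+w)=\tilde O(n^{-1/4}).\tag{4.2}$$
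Since $L$ is independent of $(x,Q)$, theorem 3.1 gives
$$P(x\in V(f),\ L\cap Q\ne\emptyset)=\tilde O(n^{-k/2-1/4+\delta}).\tag{4.3}$$

Now condition on $\sigma$, $t$ and the coordinates read. On $H=N\setminus(T\cup Q)$ the coordinates of $x$ are independent and uniform on $\{0,\dots,k-1\}$. Let $x'$ be $x$ with the coordinates in $L\cap H$ replaced by $0$. Thus $x'=x^L$ when $L\cap Q=\emptyset$. Put $h=\lfloor n^{1-\delta}\rfloor$ and
$$\mathcal E=\{z\in\mathbb Z_+^N\mid |N\setminus\Gamma_k(T,z)|\le h\}.$$
If the event in (4.1) occurs and $L\cap Q=\emptyset$, then the event $A=\{x\in\mathcal E,\ x'\notin\mathcal E\}$ occurs. We estimate the conditional probability of $A$, and then that of $x\in V(f)$ given $A$.

The set $\mathcal E$ is increasing and $x'\le x$, so $P(A)=P(x\in\mathcal E)-P(x'\in\mathcal E)$. This is at most the total variation distance between the laws of $x$ and $x'$. In each coordinate of $H$ the $\chi^2$-divergence of the law of $x'_i$ from the uniform law is $(k-1)\rho^2$. Hence, by the Cauchy–Schwarz inequality,
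$$P(A)\le\bigl((1+k\rho^2)^n-1\bigr)^{1/2}=O(n^{\delta-1/2}).\tag{4.4}$$

Given $L$, the event $A$ can be decided as follows.

(i) Run the $k$-exploration of $x'$ from $T$, reading $x_i$ for each element adjoined. If at some stage at most $h$ elements remain outside the current set, then $A$ fails.

(ii) Otherwise continue, from the terminal set of (i), with the $k$-exploration of $x$. Stop as soon as exactly $h$ elements remain outside the current set. By remark 2.1, this stage is reached if and only if $A$ occurs.

When $A$ occurs, at least $h-|Q|\ge h/2$ coordinates of $x$ are therefore still unread. They are independent and uniform on $\{0,\dots,k-1\}$, and the other coordinates are known. By lemma 2.1 and theorem 3.1,
$$P(x\in V(f)\mid A)=\tilde O(h^{-(k-1)/2}).\tag{4.5}$$

The event that $x\in V(f)$ and (3.2) fails has negligible probability. Hence the left side of (4.1) is at most a negligible term, plus (4.3), plus the product of the bounds (4.2), (4.4) and (4.5). This product is
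$$\tilde O(n^{-k/2-1/4+\delta(k+1)/2}).$$
Since $\delta\le\delta(k+1)/2\le1/25$, we obtain (4.1). ∎

## 5. THE MAXIMUM NUMBER OF GREEDY FUNCTIONS

**Theorem 5.1.** *For every fixed $k\ge1$, as $n\to\infty$,*
$$M(n,k)\le V(n,k)\le\bigl(1+O(n^{-1/(80k^2)})\bigr)M(n,k).\tag{5.1}$$

**Proof.** The lower bound is (1.4). Let $f$ be a $k$-polymatroid on $N$ and let $x$ be uniform on $\{0,\dots,k\}^N$. We must estimate $P(x\in V(f))$. Put
$$\delta=\frac1{25k},\qquad\eta=\frac\delta{3k},\qquad m=\lceil n^{1-\eta}\rceil,\qquad\rho_0=n^{\delta/2-1}.$$
Starting from $\lambda_k=0$, define
$$w_a=\lceil(2\lambda_a+\ln^2n)\,n/m\rceil,\qquad\lambda_{a-1}=\lambda_a+kw_a\qquad(a=k,\dots,1).$$
Then $w_k\le\dots\le w_1=\tilde O(n^{\delta/3})$.

*Step 1. Construction of $k$ chains.* Take independent labels $\omega_{a,i}$, uniform on $[0,1]$, for $1\le a\le k$ and $i\in N$. Put $G_k=N$ and $x^k=x$, and let $b^k$ be the empty vector. For $a=k,\dots,1$, given $G_a$, $x^a\in\{0,\dots,a\}^{G_a}$ and $b^a\in\mathbb Z_+^{N\setminus G_a}$, proceed as follows.

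(i) Let $T_a=\{i\in G_a\mid x^a_i=a\}$ and $t_a=|T_a|$. Let $\sigma_a$ list first $T_a$, by decreasing $\omega_{a,i}$, and then $G_a\setminus T_a$, by increasing $\omega_{a,i}$. Obtain $y^a$ from $x^a$ by giving the elements of $T_a$ fresh uniform values in $\{0,\dots,a-1\}$.

(ii) Run the algorithm of lemma 3.1, with parameters $G_a,a,b^a,\lambda_a,m$, on $(\sigma_a,y^a)$. Let $\tau_a$ be its output. Let $G_{a-1}$ consist of the unread elements whose position in $\sigma_a$ exceeds $\tau_a+w_a$, and put $x^{a-1}=y^a|_{G_{a-1}}$.

(iii) Extend $b^a$ to $b^{a-1}$ as follows. An element $i\in G_a\setminus G_{a-1}$ receives the value $a$ if its position is at most $\tau_a+w_a$, and the value $y^a_i$ otherwise.

Write
$$\mathcal R_a=(\sigma_a,\ \tau_a,\ G_{a-1},\ y^a|_{G_a\setminus G_{a-1}}),\qquad\mathcal R=(\mathcal R_k,\dots,\mathcal R_1),\qquad\mathcal F_a=(\mathcal R_c,t_c)_{c>a}.$$
Note that $G_a$ and $b^a$ are determined by $(\mathcal R_c)_{c>a}$.

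Given $\mathcal F_a$, the vector $x^a$ is uniform. This is clear for $a=k$. If it holds for $a$, then, given $\mathcal F_a$, the objects $t_a,\sigma_a,y^a$ are independent, with $t_a$ binomial and $\sigma_a,y^a$ uniform. The record $\mathcal R_a$ is found without reading $y^a$ on $G_{a-1}$, so the assertion holds for $a-1$.

The same argument shows that, given $\mathcal F_a$, the record $\mathcal R_a$ is independent of $t_a$ and has a law depending only on $(\mathcal R_c)_{c>a}$. Multiplying these conditional laws, we see that, *given $\mathcal R$, the $t_a$ are independent, with*
$$t_a\sim\mathrm{Bin}(|G_a|,1/(a+1)).\tag{5.2}$$

*Step 2. Exceptional events.* Let $W_a$ be the event that $\tau_c\le t_c<\tau_c+w_c$ for all $c>a$. On $W_a$ we have $x=x^a$ on $G_a$. Moreover, for $c>a$ and $i\in G_c\setminus G_{c-1}$,
$$x_i=\begin{cases}c&\text{if the position of $i$ in $\sigma_c$ is at most }t_c,\\ y^c_i&\text{otherwise.}\end{cases}\tag{5.3}$$
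Thus, outside $G_a$, the vector $x$ is determined by $\mathcal F_a$, is at most $b^a$, and differs from $b^a$ by at most $\lambda_a$ in the $\ell_1$-norm. If also $x\in V(f)$, then $t_a$ is admissible at stage $a$. By lemma 3.1, the event that $x\in V(f)$ and $W_0$ fails has negligible probability.

Except with negligible probability, each value occurs $n/(k+1)+O(n^{2/3})$ times in $x$. On $W_0$, the set $G_a$ is obtained from $\{i\mid x_i\le a\}$ by deleting $O(m\ln n)$ elements. Hence
$$|G_a|=\frac{(a+1)n}{k+1}+O(m\ln n),\qquad t_a=\frac n{k+1}+O(m\ln n)\qquad(1\le a\le k).\tag{5.4}$$
The labels $\omega_{a,i}$ are independent of $T_a$, and $n\rho_0/w_1$ exceeds a positive power of $n$. After excluding another event of negligible probability, we may therefore assume that
$$\text{for every $a$, at least $w_1$ elements of $T_a$ have }\omega_{a,i}\le\rho_0.\tag{5.5}$$

Let $A$ be the event that $x\in V(f)$ and that $W_0$, (5.4) and (5.5) hold. It suffices to estimate $P(A)$.

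*Step 3. The main term.* Consider the integer vectors $s=(s_k,\dots,s_1)$ with $\tau_a\le s_a<\tau_a+w_a$ and $s_a\le|G_a|$ for all $a$. For each of them define $x[s]$ by (5.3), with $s$ in place of $t=(t_k,\dots,t_1)$, and put $x[s]=0$ on $G_0$. This vector depends only on $\mathcal R$ and $s$, and on $W_0$ we have $x=x[t]$.

Let $s^*$ be the lexicographically largest $s$ with $x[s]\in V(f)$, the coordinate $s_k$ being the most significant. It exists on $A$, and it is determined by $\mathcal R$.

The largest atom of $\mathrm{Bin}(g,1/(a+1))$ is $(1+O(1/g))\bigl((a+1)^2/(2\pi ag)\bigr)^{1/2}$. By (5.2), (5.4) and (1.5),
$$\begin{aligned}P(A,\ t=s^*)&\le(1+\tilde O(n^{-\eta}))\prod_{a=1}^k\left(\frac{(k+1)(a+1)}{2\pi na}\right)^{1/2}\\&=(1+\tilde O(n^{-\eta}))\,\frac{M(n,k)}{(k+1)^n}.\end{aligned}\tag{5.6}$$

*Step 4. The case $t\ne s^*$.* On $W_a$, let $f_a$ be the $a$-polymatroid on $G_a$ which lemma 2.1 associates with the values of $x$ outside $G_a$. It is determined by $\mathcal F_a$. Put
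$$L_a=\{i\in G_a\mid\omega_{c,i}\le\rho_0\text{ for some }c<a\},$$
$$C_a=\Gamma_a(T_a,(x^a)^{L_a}),\qquad u_a=\sigma_a(t_a+1).$$
Here the exploration refers to $f_a$, and $(x^a)^{L_a}$ is $x^a$ with the coordinates in $L_a\setminus T_a$ replaced by $0$. We claim that
$$\text{if $A$ holds and $t\ne s^*$, then $u_a\notin C_a$ for some $a$.}\tag{5.7}$$

Let $a$ be the largest index with $t_a\ne s^*_a$, so that $s^*_a>t_a$, and put $x^*=x[s^*]$. The vectors $x$ and $x^*$ agree outside $G_a$ and are at most $a$ on $G_a$. Hence $x^*|_{G_a}\in V(f_a)$. Also $x^*_{u_a}=a>x_{u_a}$.

If $x^*_i<x_i$, then, for some $c<a$, the position of $i$ in $\sigma_c$ lies in $(s^*_c,t_c]$. Such an $i$ has one of the $w_1$ smallest labels $\omega_{c,\cdot}$ in $T_c$, so $i\in L_a\setminus T_a$ by (5.5). Therefore $x^*|_{G_a}\ge(x^a)^{L_a}$.

If $u_a$ belonged to $C_a$, it would be $a$-blocked at $(x^a)^{L_a}$. By lemma 2.2 b), the function $D$ of $f_a$ would then be positive at the greedy vector $x^*|_{G_a}$, which is impossible. This proves (5.7).

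It remains to estimate $P(A,\ u_a\notin C_a)$ for a fixed $a$. We distinguish two cases according to the size of $G_a\setminus C_a$.

First, by (5.2), the event that $W_a$ holds and $|G_a|\ge n/(k+1)$ has probability $O((w_1/\sqrt n)^{k-a})$. This event is determined by $\mathcal F_a$. Given $\mathcal F_a$, the vector $x^a$ is uniform, and $L_a$ is independent of it. The set $L_a$ contains each element independently, with probability at most $k\rho_0\le|G_a|^{\delta-1}$. We may thus apply theorem 4.1 to $f_a$. Since $w_1^k=O(n^{1/50})$, we obtain
$$P\bigl(A,\ |G_a\setminus C_a|>n^{1-\delta}\bigr)=O\bigl((w_1/\sqrt n)^{k-a}\,n^{-a/2-1/5}\bigr)=O(n^{-k/2-1/6}).\tag{5.8}$$

Second, on $W_a$ the data $\mathcal F_a,x^a,L_a$ determine $x$ and $C_a$. Given these data, $u_a$ is uniform on $G_a\setminus T_a$, since it is the element of this set with the smallest label $\omega_{a,\cdot}$. On $A$ this set has at least $n/(2k+2)$ elements, by (5.4). Hence, by theorem 3.1,
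$$P\bigl(A,\ |G_a\setminus C_a|\le n^{1-\delta},\ u_a\notin C_a\bigr)=O(n^{-\delta})\,P(x\in V(f))=\tilde O(n^{-k/2-\delta}).\tag{5.9}$$

Since $\eta=1/(75k^2)$, formulas (5.6)–(5.9) yield (5.1). ∎

**Corollary 5.1.** *Let $k\ge1$ be fixed and let $n\to\infty$.*

a) *The Lovász extension of every $k$-polymatroid on $n$ elements is the maximum of at most $(1+o(1))M(n,k)$ linear functions. For some $k$-polymatroids, $M(n,k)$ affine functions are necessary.*

b) *Given $k$ matroids on the same $n$ elements, run the greedy algorithm in each of them with a common ordering. As the ordering varies, at most $(1+o(1))M(n,k)$ different $k$-tuples of bases occur. Suitable uniform matroids give $M(n,k)$.*

**Proof.** Part a) restates theorem 5.1. For b), the sum of the rank functions is a $k$-polymatroid, whose base polytope is the Minkowski sum of the $k$ base polytopes. A vertex of a Minkowski sum determines its summands, so distinct $k$-tuples give distinct greedy vectors of the sum. The last assertion is (1.4). ∎

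## 6. TWO EXAMPLES

We first show that (1.4) is not an equality for all large $n$, unless $k=1$.

**Proposition 6.1.** *If $k\ge2$ and $n=(k+1)m+1$ with $m\ge1$, then*
$$V(n,k)\ge\Bigl(1+\frac1{(k+1)n}\Bigr)M(n,k).\tag{6.1}$$

**Proof.** Let $N=\{1,\dots,n\}$. Put $\xi(S)=1$ if $1\in S$ and $2\notin S$, and $\xi(S)=0$ otherwise. This function is submodular, with increments in $\{-1,0,1\}$. Define
$$f(S)=\min\{2|S|,\ |S|+m+\xi(S),\ 3m+1\}+\sum_{r=3}^k\min(|S|,rm+1).$$
The minimum of two submodular functions whose difference is monotone is submodular [7]. Applying this twice, we see that the first term is a 2-polymatroid, so $f$ is a $k$-polymatroid.

The value $\xi(S)$ affects $f(S)$ only when $m+1\le|S|\le2m$. Suppose that $\xi=0$ on all initial segments of these sizes in an ordering. Then the increments (1.1) are $k,k-1,\dots,0$, in this order, with multiplicities
$$(m,\ m+1,\ m,\ m,\dots,m).\tag{6.2}$$
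If instead $\xi=1$ on all these segments, the multiplicities are
$$(m+1,\ m-1,\ m+1,\ m,\dots,m).\tag{6.3}$$

Call a vector $x$ *special* if $x_1=k$ and $x_2\le k-2$. Order the elements by decreasing $x_i$, placing 2 first and 1 last among the elements of equal value. This ordering shows that all nonspecial vectors with multiplicities (6.2), and all special vectors with multiplicities (6.3), are greedy.

Write $M=M(n,k)$. There are $M$ vectors with multiplicities (6.2), and $Mm/(m+1)$ with multiplicities (6.3). Consequently,
$$\frac{|V(f)|}M\ge1-\frac{m\cdot(k-1)m}{n(n-1)}+\frac m{m+1}\cdot\frac{(m+1)((k-1)m+1)}{n(n-1)}=1+\frac m{n(n-1)},$$
which is (6.1). ∎

Next we show that theorem 5.1 does not extend to all $k$ depending on $n$.

**Proposition 6.2.** *For all sufficiently large $k$ we have $V(2k,k)\ge(1.04)^kM(2k,k)$.*

**Proof.** Let $N$ be the vertex set of the complete bipartite graph $K_{k,k}$, and let $f(S)$ be the number of edges meeting $S$. This is a $k$-polymatroid, and its greedy vectors are the outdegree sequences of the acyclic orientations. Distinct acyclic orientations have distinct outdegree sequences, since otherwise the edges on which they differ would contain a directed cycle.

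Let $F_{k,j}$ be the number of ordered partitions of a $k$-element set into $j$ nonempty blocks. Take such partitions $(A_1,\dots,A_j)$ and $(B_1,\dots,B_j)$ of the two sides, and orient the edges according to the order $A_1,B_1,\dots,A_j,B_j$. The partitions can be recovered by repeatedly removing all sources. Hence
$$|V(f)|\ge\sum_jF_{k,j}^2\ge\frac1k\Bigl(\sum_jF_{k,j}\Bigr)^2.$$
It is classical (see [3]) that $\sum_jF_{k,j}\sim k!/(2(\ln2)^{k+1})$. On the other hand,
$$M(2k,k)=(2k)!/2^{k-1}\le2^{k+1}(k!)^2.$$
The assertion follows, since $1/(2\ln^22)>1.04$. ∎

**Remark 6.1.** We have not optimized the exponent in (5.1). For fixed $k\ge2$, proposition 6.1 shows that the relative error cannot be $o(1/n)$, and we do not know whether it is $O(1/n)$. We also do not know how fast $k$ may grow with $n$ while $V(n,k)\sim M(n,k)$ remains true.
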